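\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Ranking Policies Under Loss Aversion and Inequality Aversion:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobus, Kurek and Parker (2025) rank joint distributions of income changes and final incomes by the unanimous verdict of value functions that are loss averse, inequality averse and restricted in their cross derivatives. Their main theorem equates this ranking with three inequalities between distribution functions. We give a short proof, based on the one-variable Taylor formula, in their setting of densities on a bounded rectangle. The statement needs one correction: the value of a gain or a loss is measured from the value of no change at the same final income, rather than from zero. With the sign condition as originally printed, the three inequalities are sufficient but, as an example shows, not necessary. The same proof gives the exact criterion for that case too.
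\end{abstract}

\noindent\textbf{JEL class:} D04, D63

\section{Introduction}\label{sec:intro}

A policy determines how much income each person ends up with, and also how much each person gains or loses. The first consequence is traditionally judged with an aversion to inequality \citep{Atkinson70}, while the second is experienced with an aversion to losses \citep{KT79}. A planner who cares about both, and who does not want to commit to one value function, needs a criterion that can be checked on the joint distribution of changes and levels.

\citet{KKP25}, henceforth KKP, propose such a criterion. Their main result (their Theorem 4.1) says that one policy is preferred to another by every value function in their class exactly when three conditions hold: loss aversion sensitive dominance for income changes, second-order dominance for incomes, and bivariate second-order dominance for the pair. For sufficiency they integrate by parts repeatedly in both variables and sign the eight terms that result. For necessity they return to the proofs of two earlier theorems, which construct piecewise value functions, with up to ten cases, and then antiderivatives of these. We know of no other proof.

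The proof given here starts from one observation. The six restrictions that involve derivatives with respect to income $z$ say only that $v_z$ and $-v_{zz}$ are non-negative, non-increasing and convex functions of the income change. These two functions are the coefficients in the Taylor formula for the value function $v$ in $z$, and the same formula, used in the other variable, handles any function with these three properties. Sufficiency therefore needs no bivariate expansion. Necessity follows from a single display of smooth value functions, with no division into cases. The argument uses none of KKP's results, and it requires neither continuity of the higher derivatives nor limits of $v$ and its derivatives at the open edges of the rectangle.

The theorem cannot be proved exactly as printed, because its necessity half is false (Example~\ref{ex:counter}). KKP require $v(-x,z)\le 0\le v(x,z)$ for every gain $x>0$ and every income $z$. Together with their other assumptions, this makes $v$ independent of the income of anyone who gains. We therefore prove two equivalences, both for densities on a bounded rectangle. Theorem~\ref{thm:main} is KKP's equivalence, with all three conditions unchanged, when $0$ in the sign condition is replaced by $v(0,z)$. It contains the printed sufficiency statement as a special case. Theorem~\ref{thm:printed} keeps the printed class and determines exactly which of the conditions characterize it.

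The ingredients have a long history. The condition on income changes, and the idea of pairing a gain with the loss of equal size, are due to \citet{Firpoetal}. Bivariate second-order conditions, obtained by integration by parts, go back to \citet{AB82}. The use of products of truncated powers to generate bivariate orders is developed by \citet{DLM99,DLM03}, and \citet{KR24} give related integral representations without smoothness. The reading of integrated distribution functions as poverty gaps follows \citet{FS88} and \citet{DSY06}. Smoothing the generators of an order is also a known device \citep{DM02}. Our contribution is the short arrangement of these ideas, the counterexample, and the criterion for the printed class.

Section~\ref{sec:main} states the main theorem and Section~\ref{sec:printed} treats the printed sign condition. Concluding remarks are in Section~\ref{sec:conclusions}, and complete proofs are in the appendix.

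\section{Loss and Inequality Aversion Sensitive Dominance}\label{sec:main}

We work in KKP's setting. Income changes $x$ lie in $\cX=(-a_1,a_2)$ and final incomes $z$ lie in $\cZ=[0,a_3)$, where $a_1,a_2,a_3$ are positive and finite. Let $\cF$ be the set of distribution functions that have a density on $\cX\times\cZ$. For $F\in\cF$, with marginals $F^1$ and $F^2$, put
\[
W(F)=\int v\dd F,\qquad
H^2(z)=\int_0^z F^2(s)\dd s,\qquad
H(x,z)=\int_{-\infty}^x\int_0^z F(t,s)\dd s\dd t .
\]
Subscripts on $v$ denote partial derivatives, with those in $z$ taken first, so that $v_{xxz}=\partial_x^2\partial_z v$.

\begin{definition}[Admissible value functions]\label{def:class}
The class $\cV$ consists of the differentiable functions $v:\cX\times\cZ\to\R$ for which the derivatives below exist and satisfy, at every point:
\begin{itemize}
\item Monotonicity: $v_x\ge0$ and $v_z\ge0$;
\item Loss aversion: $v_x(-x,z)\ge v_x(x,z)$ whenever $x>0$ and $\pm x\in\cX$;
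\item Inequality aversion: $v_{zz}\le0$;
\item Association aversion: $v_{xz}\le0$;
\item Decreasing submodularity: $v_{xxz}\ge0$ and $v_{xzz}\ge0$;
\item Cross-temperance: $v_{xxzz}\le0$.
\end{itemize}
\end{definition}

\noindent These are all the properties in KKP's Definition 4.1 other than the sign condition. Its corrected form,
\begin{equation}\label{eq:relative}
v(-x,z)\le v(0,z)\le v(x,z)\qquad (x>0),
\end{equation}
need not be listed because it follows from monotonicity. For the additive specification $v_1(x)+v_2(z)$ of \citet{KR06}, with $v_1(0)=0$, condition \eqref{eq:relative} is the usual requirement that $v_1$ be non-positive on losses and non-negative on gains.

\begin{definition}[Dominance]\label{def:dominance}
For $F_A,F_B\in\cF$, write $F_A\succsim_{LIASD}F_B$ if $W(F_A)\ge W(F_B)$ for every $v\in\cV$ that is integrable under both distributions.
\end{definition}

\begin{theorem}\label{thm:main}
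For $F_A,F_B\in\cF$, the two statements below are equivalent.
\begin{enumerate}
\item $F_A\succsim_{LIASD}F_B$.
\item The distributions satisfy
\begin{align}
F^1_B(-x)-F^1_A(-x)&\ge\max\{0,\,F^1_A(x)-F^1_B(x)\} &&\text{for } x\ge0,\label{eq:lasd}\\
H^2_A(z)&\le H^2_B(z) &&\text{for } z\in\cZ,\label{eq:ssd}\\
H_A(x,z)&\le H_B(x,z) &&\text{for } (x,z)\in\cX\times\cZ.\label{eq:ssbd}
\end{align}
\end{enumerate}
\end{theorem}

\noindent The proof has a direct interpretation. A person's value equals what her gain or loss would be worth at the top income, less a mixture of her poverty gaps below various poverty lines. Each gap carries a weight that is a non-negative, non-increasing and convex function of her income change. Condition \eqref{eq:lasd} makes the first component at least as large on average under policy $A$. Conditions \eqref{eq:ssd} and \eqref{eq:ssbd} make every such weighted poverty gap no larger on average.

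\section{Dominance Under the Printed Sign Condition}\label{sec:printed}

The class printed in KKP is the set $\cV_0$ of those $v\in\cV$ that also satisfy
\begin{equation}\label{eq:sign}
v(x,z)\le0\ \text{ for } x<0,\qquad v(x,z)\ge0\ \text{ for } x>0 .
\end{equation}
Write $F_A\succsim_0F_B$ when Definition~\ref{def:dominance} holds with $\cV_0$ in place of $\cV$. Since $\cV_0\subset\cV$, Theorem~\ref{thm:main} shows that \eqref{eq:lasd}--\eqref{eq:ssbd} imply $F_A\succsim_0F_B$. The converse fails, because \eqref{eq:sign} values the poorest winner at least as highly as the richest loser.

\begin{example}\label{ex:counter}
Let $U$ be uniform on $\cX\times\cZ=(-1,1)\times[0,2)$, let $P$ be uniform on $(0,1)\times(0,1)$, and let $Q$ be uniform on $(-1,0)\times(1,2)$. Then $F_A=\frac12(U+P)$ and $F_B=\frac12(U+Q)$ have densities that are positive on the whole rectangle. Every integrable $v$ that satisfies \eqref{eq:sign}, smooth or not, gives
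\[
W(F_A)-W(F_B)=\tfrac12\int v\dd P-\tfrac12\int v\dd Q\ge0 .
\]
Hence $F_A\succsim_0F_B$. However, $H^2_A(1)-H^2_B(1)=\frac12\int_0^1s\dd s=\frac14$, so \eqref{eq:ssd} fails.
\end{example}

The gap in the original argument is easy to locate. For $v\in\cV_0$, continuity gives $v(0,z)=0$ for all $z$, and so $v_z(0,z)=0$. As $v_z$ is non-negative and non-increasing in $x$, it vanishes for all $x\ge0$. The function $v_9$ that KKP use to obtain \eqref{eq:ssd} does depend on $z$ when $x\ge0$. It jumps at $x=0$ and cannot be smoothed within $\cV_0$. Likewise, an additive function $v_1(x)+v_2(z)$ lies in $\cV_0$ only if $v_2$ is constant. KKP present the additive form as a special case of their classes, which is why we regard \eqref{eq:relative} as the intended condition. The printed class nevertheless has an exact criterion of its own.

\begin{theorem}\label{thm:printed}
For $F_A,F_B\in\cF$, the two statements below are equivalent.
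\begin{enumerate}
\item $F_A\succsim_0F_B$.
\item Condition \eqref{eq:lasd} holds, and \eqref{eq:ssbd} holds at all $(x,z)\in\cX\times\cZ$ with $x\le0$.
\end{enumerate}
\end{theorem}

\noindent Under the printed definition, then, final incomes matter only among those who lose.

\section{Conclusions}\label{sec:conclusions}

For densities on a bounded rectangle, KKP's three inequalities characterize dominance once gains and losses are valued relative to $v(0,z)$, and this can be proved one variable at a time. The inequalities to be tested on data are the ones KKP give; only the description of the class changes. Example~\ref{ex:counter} uses nothing but the sign condition, so it also contradicts the necessity of the condition on incomes in their other five characterizations as printed. We do not study the repair of those results here.

\appendix
\section*{Appendix: Proof of main results}

Let $y_+=\max\{y,0\}$. For a function $\phi$ of $(x,z)$ write $\Delta[\phi]=\int\phi\dd F_A-\int\phi\dd F_B$, so that $\Delta[v]=W(F_A)-W(F_B)$. Put $D=F^1_A-F^1_B$, $\Delta H^2=H^2_A-H^2_B$ and $\Delta H=H_A-H_B$. These three functions are continuous, and $D$ vanishes outside $\cX$. Conditions \eqref{eq:lasd}--\eqref{eq:ssbd} thus read
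\begin{equation}\label{eq:four}
D(-t)\le0,\qquad D(t)+D(-t)\le0,\qquad \Delta H^2\le0,\qquad \Delta H\le0,
\end{equation}
the first two for $t\ge0$, the third on $[0,a_3]$, and the fourth on $R=[-a_1,a_2]\times[0,a_3]$. Call a twice differentiable function $g$ of one variable a \emph{weight} if $g\ge0$, $g'\le0$ and $g''\ge0$. We first record three standard identities.

\begin{lemma}\label{lem:identities}
\emph{(a)} For $s\ge0$ and $t\in\R$,
\[
\Delta[(s-z)_+]=\Delta H^2(s),\qquad \Delta[(t-x)_+(s-z)_+]=\Delta H(t,s).
\]
\emph{(b)} If $u$ is differentiable and non-decreasing on $[-a_1,a_2]$, then, reading $u'D$ as $0$ outside $\cX$,
\[
\Delta[u(x)]=-\int_0^\infty\big\{u'(t)D(t)+u'(-t)D(-t)\big\}\dd t .
\]
\emph{(c)} If $g$ is twice differentiable and either convex or concave on $[a,b]$, then for $y\in[a,b]$,
\[
g(y)=g(b)-g'(b)(b-y)_++\int_a^b g''(t)(t-y)_+\dd t .
\]
\end{lemma}

\begin{proof}
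For (a), apply Fubini's theorem to $(s-z)_+=\int_0^s\mathbf 1\{z\le r\}\dd r$ and to its product with $(t-x)_+=\int_{-\infty}^t\mathbf 1\{x\le q\}\dd q$. For (b), apply it to $u(x)=u(a_2)-\int_{\cX}\mathbf 1\{x\le t\}u'(t)\dd t$ and split the integral at $0$. Part (c) is Taylor's formula at $b$ with integral remainder.\footnote{Continuity of $u'$ and $g''$ is not needed. They are integrable, being derivatives of monotone functions, and a function that is differentiable at every point of a compact interval, with integrable derivative, satisfies the fundamental theorem of calculus \citep[Theorem 7.21]{Rudin87}.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Assume \eqref{eq:four}. Expand a weight $g$ on $[-a_1,a_2]$ by (c), multiply by $(s-z)_+$ with $s\in[0,a_3]$, and use (a):
\begin{equation}\label{eq:gap}
\Delta[g(x)(s-z)_+]=g(a_2)\Delta H^2(s)-g'(a_2)\Delta H(a_2,s)+\int_{-a_1}^{a_2}g''(t)\Delta H(t,s)\dd t\le0 .
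\end{equation}
Suppose first that $v$ satisfies Definition~\ref{def:class} on the closed rectangle $R$, and let $u=v(\cdot,a_3)$. Applying (c) in the variable $z$ gives
\begin{equation}\label{eq:taylor}
v(x,z)=u(x)-v_z(x,a_3)(a_3-z)_+-\int_0^{a_3}\big(-v_{zz}(x,s)\big)(s-z)_+\dd s .
\end{equation}
By Definition~\ref{def:class}, $v_z(\cdot,a_3)$ and each $-v_{zz}(\cdot,s)$ are weights. Hence \eqref{eq:gap} yields $\Delta[v]\ge\Delta[u(x)]$. In both steps $\Delta$ passes under the integral by Tonelli's theorem, since the integrand is non-negative and the other terms of the expansion are bounded.

Next, $\Delta[u(x)]\ge0$ because the integrand in (b) is non-positive. This is clear if $D(t)\le0$. If $D(t)>0$, then $D(-t)<0$, so $\pm t\in\cX$, and loss aversion bounds the integrand above by $u'(-t)\{D(t)+D(-t)\}\le0$. Therefore $\Delta[v]\ge0$.

Finally, take any integrable $v\in\cV$. For $0<\lambda,\mu<1$ the function $v(\lambda x,\mu z)$ satisfies Definition~\ref{def:class} on $R$, so $\Delta[v(\lambda x,\mu z)]\ge0$. Being monotone, and concave in $z$, the function $v$ is bounded on $K\times\cZ$ for each compact $K\subset\cX$, so we may let $\mu\uparrow1$. Monotonicity also gives $|v(\lambda x,z)|\le|v(x,z)|+|v(0,z)|$, so dominated convergence as $\lambda\uparrow1$ gives $\Delta[v]\ge0$.

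\medskip
\emph{Necessity.} Let $\eta,\theta\ge0$ be infinitely differentiable functions on $\R$ with compact support, that of $\theta$ lying in $(0,\infty)$. Put $g_\eta(y)=\int\eta(t)(t-y)_+\dd t$. This is a weight, since $g_\eta'(y)=-\int_y^\infty\eta$ and $g_\eta''=\eta$, and so is $g_\theta$. By (a) and (b),
\begin{equation}\label{eq:tests}
\begin{aligned}
v&=\textstyle\int_0^x\theta(-t)\dd t &\quad\text{gives}\quad \Delta[v]&=-\textstyle\int\theta(t)D(-t)\dd t,\\
v&=\textstyle\int_0^x\theta(|t|)\dd t &\quad\text{gives}\quad \Delta[v]&=-\textstyle\int\theta(t)\{D(t)+D(-t)\}\dd t,\\
v&=-g_\theta(z) &\quad\text{gives}\quad \Delta[v]&=-\textstyle\int\theta(s)\Delta H^2(s)\dd s,\\
v&=-g_\eta(x)g_\theta(z) &\quad\text{gives}\quad \Delta[v]&=-\textstyle\iint\eta(t)\theta(s)\Delta H(t,s)\dd s\dd t .
\end{aligned}
\end{equation}
All four functions are smooth on $\R^2$ and belong to $\cV$. The first two do not depend on $z$ and have $v_x(-x,z)=\theta(x)\ge v_x(x,z)\ge0$ for $x>0$. Each of the last two is minus a product of two weights, the constant $1$ being a weight. Hence $(-1)^{i+j}\partial_x^i\partial_z^jv\le0$ for $0\le i,j\le2$. This gives every sign in Definition~\ref{def:class}, and it gives $v_{xx}\le0$, which implies loss aversion.

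If one of the inequalities in \eqref{eq:four} fails, then by continuity it fails throughout an open interval or rectangle. Non-zero $\theta$ and $\eta$ supported there make $\Delta[v]<0$ in the corresponding line of \eqref{eq:tests}, so dominance fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:printed}]
For sufficiency, follow the preceding proof, noting that $v(\lambda x,\mu z)$ inherits \eqref{eq:sign} from $v$. Condition \eqref{eq:sign} gives $v(0,\cdot)=0$, so the weights $v_z(\cdot,a_3)$ and $-v_{zz}(\cdot,s)$ in \eqref{eq:taylor} vanish at $0$, and therefore on $[0,a_2]$. For such a weight $g$, the middle expression in \eqref{eq:gap} reduces to $\int_{-a_1}^0g''(t)\Delta H(t,s)\dd t$, which is non-positive if \eqref{eq:ssbd} holds for $x\le0$. The rest of the argument uses only \eqref{eq:lasd}.

For necessity, the first two functions in \eqref{eq:tests} satisfy \eqref{eq:sign}, and they yield \eqref{eq:lasd}. The fourth satisfies \eqref{eq:sign} when $\eta$ is supported in $(-\infty,0)$, because it is non-positive and $g_\eta$ then vanishes on $[0,\infty)$. It yields \eqref{eq:ssbd} for $x<0$, and continuity extends this to $x=0$.
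\end{proof}

\end{document}
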